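\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{How Good Can a Small Benchmark Be? Instance-Wise Limits on Preserving Mean Ranks under a Gaussian Process Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A small benchmark should reproduce the mean model ranks of a large one. Gusev and Zaytsev select such benchmarks by farthest-first traversal and motivate the choice with a Gaussian process prior. We study the smallest mean squared rank error that any selection can achieve under this prior, for each individual pool of datasets.

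We show that the error is governed by an explicit function $G$, built from the spectra of entrywise powers of the correlation matrix. Fix the number of models and an exponent $1<a<3/2$, and assume that the scores on all datasets have correlation at least $\gamma>0$ with a common factor. Then the best subsets have error $O(j^{-a})$ at all sizes $j\le k$ if and only if $G(j)=O(j^{2-a})$ on the same range. The comparison constants do not depend on the pool, the kernel, the dimension, or $k$. A single randomized ordering of the pool attains all these rates.

When correlation decreases with distance, an ordering that uses only comparisons of distances loses at most a further factor $O(\sqrt{\log k})$, and we construct pools on which it loses that much. We also determine the optimal order of the error for a class of Lipschitz kernels and for binary meta-features, in the latter case uniformly in the dimension.
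\end{abstract}

\maketitle

\section{Introduction}

Models are commonly compared by their mean rank over many datasets, and the cost of this comparison encourages the use of small subsets. Gusev and Zaytsev~\cite{GZ} study subsets chosen from dataset descriptions, before any benchmarked model is run. They model scores as independent Gaussian processes (GPs) and bound the errors of the posterior mean after farthest-first selection (FAFI). In their experiments, selection clearly helps on two benchmarks and helps little on a third.

Two issues remain. First, these bounds concern posterior predictions, whereas the reported leaderboard is an unweighted average of ranks. Second, a guarantee for one method cannot tell us whether a disappointing result is due to the method or to the pool. That requires a lower bound for the pool at hand, valid for every subset, including subsets that exploit some hidden algebraic structure.

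We therefore ask: \textbf{given a pool and a GP prior, how accurately can the best $k$ datasets reproduce the mean ranks, and can we find a subset that is comparably good?} We measure accuracy by mean squared error. For the lower bounds, we assume that all datasets are positively correlated with a common factor. The following summary treats this correlation and the number $M$ of models as fixed.

\begin{itemize}
\item \textbf{A spectral lower bound for each pool.} We bound the error of every subset from below by a computable spectral profile $G$ (Theorem~\ref{th:lower}). The bound needs no regularity of the pool and has no dimension-dependent constant.
\item \textbf{An ordering that matches the bound.} Suppose that the best subsets of all sizes $j\le k$ have error at most $Aj^{-a}$, with $A\ge1$ and $1<a<3/2$. Then the prefixes of one efficiently computable random ordering have expected error $O_a(Aj^{-a})$ (Theorems~\ref{th:upper} and~\ref{th:char}). If correlation decreases with distance, repeated pairing of nearby datasets achieves the same up to a factor $\sqrt{\log k}$, without knowing the kernel.
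\item \textbf{Sharp examples.} For noiseless Lipschitz kernels in fixed dimension $p\ge2$, the optimal worst-case error has order $k^{-1-1/(2p)}$, while FAFI can have constant error. For binary meta-features, we find the optimal order jointly in $k$ and $p$, for $k$ up to a small exponential in $p$. The same family shows that the factor $\sqrt{\log k}$ for pairing cannot be reduced.
\end{itemize}

\section{Related Work}

Recent work on benchmark reduction includes selection followed by Gaussian imputation of scores~\cite{Smola} and selection among random subsets~\cite{Ling}. We keep the estimator and the prior of~\cite{GZ}, and compare with the optimal subset of the given pool.

The covariance of Gaussian ranks goes back to Moran~\cite{Moran}. For two models, our error is a squared $L_2$ hemisphere discrepancy, or equivalently an energy for the geodesic distance~\cite{BDM}. Beck~\cite{Beck} and Alexander~\cite{Alexander} proved the classical lower bounds for discrepancies of this kind, and Brandolini et al.~\cite{Brandolini} treat regular metric measure spaces. The closest two-sided result we know is that of Colasanto et al.~\cite{Colasanto}. They determine the optimal rate in energy distance for Ahlfors regular measures, with constants that depend on the measure. For the uniform measure on a sphere, Bilyk and Brauchart~\cite{BB} obtain lower bounds from Taylor coefficients of the kernel, and Brauchart et al.~\cite{BDP} study the dependence on dimension. We also use a Taylor expansion, but allow an arbitrary finite pool in a spherical cap and obtain uniform constants.

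Recursive halving is a standard tool in discrepancy theory~\cite{Matousek}. It has been applied to kernels through matchings~\cite{Phillips} and through kernel thinning~\cite{DM}. Carrell et al.~\cite{Carrell} bound the error of thinning by eigenvalues of the kernel matrix, and Bach~\cite{Bach} relates weighted quadrature to effective dimension. The accompanying optimality results are worst-case over the target~\cite{Bach,Carrell,PT}. Our lower bound applies to each target separately.

Our proofs borrow several ideas. Lower bounds for kernels that are entrywise squares were developed by Vyb\'iral~\cite{Vybiral} and Hinrichs et al.~\cite{HKNV}. The decomposition of effective dimension into ridge leverage scores is standard~\cite{AM}. Our splitting rule drops constraints gradually, as in the Beck--Fiala argument~\cite{BF} and the cube method~\cite{DT}, and finds directions by an eigenvalue count, as in~\cite{LRR}. The main new ingredient is Lemma~\ref{lem:dup}, which trades duplication of points for an increase in the degree of the kernel.

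\section{Problem Definition}

\paragraph{Benchmark setting}
Let $\cD$ be a pool of $n$ datasets. The scores of $M\ge2$ models are independent centered Gaussian vectors indexed by $\cD$, with a common covariance and positive variances. Write their correlation matrix as
\[
K_{xy}=\langle u_x,u_y\rangle,\qquad u_x\in\mathbb R^n,\quad \|u_x\|=1 .
\]
This includes the prior of~\cite{GZ}, with observation noise absorbed into $K$.

We say that the pool has a \emph{common factor of strength $\gamma>0$} if some unit vector $e$ satisfies
\begin{equation}\label{eq:factor}
\langle u_x,e\rangle\ge\gamma\qquad\text{for all }x\in\cD .
\end{equation}
One may think of this factor as the overall ability of a model. The condition holds, for example, if all entries of $K$ are at least $\gamma$.

\paragraph{Model rankings}
Let $r_x(i)\in\{1,\dots,M\}$ be the rank of model $i$ on dataset $x$. A nonempty subset $\cS\subseteq\cD$ gives the mean ranks
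\[
R_{\cS}(i)=\frac1{|\cS|}\sum_{x\in\cS}r_x(i).
\]

\paragraph{Rank preservation objective}
We define
\[
\MSE(\cS)=\frac1M\sum_{i=1}^M\E\bigl(R_{\cS}(i)-R_{\cD}(i)\bigr)^2,
\]
and put $\OPT_k=\min_{|\cS|=k}\MSE(\cS)$. Any rule that selects $k$ datasets without seeing the scores has expected error at least $\OPT_k$. The case $M=2$ also describes the error in pairwise win rates among any number of models.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripts show any further dependence.

\section{Dataset selection strategies}

We consider two strategies. Like FAFI, each produces an ordering of the pool, whose first $k$ elements form the subset $\cS_k$. Both use Algorithm~\ref{alg:halve}, and they differ only in how a set is split.

\begin{algorithm}[t]
\caption{Recursive halving, $\textsc{Order}(Y)$}
\label{alg:halve}
\begin{algorithmic}[1]
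\REQUIRE A set $Y\subseteq\cD$, initially $\cD$
\ENSURE An ordering of $Y$
\STATE If $|Y|\le1$, return $Y$
\STATE Obtain signs $z\in\{\pm1\}^Y$ from the splitting rule
\RETURN $\textsc{Order}(\{z=1\})$ followed by $\textsc{Order}(\{z=-1\})$
\end{algorithmic}
\end{algorithm}

\paragraph{Tree halving.}
Build a minimum spanning tree of $Y$ for the distance between dataset representations, and list its vertices in preorder. Pair the first with the second, the third with the fourth, and so on. Give the members of each pair opposite signs, using independent fair coins. A leftover vertex receives its own fair sign. This rule needs only comparisons between distances.

\paragraph{Spectral halving.}
For $m\in\{1,2,4,\dots\}$, define
\[
P_m=\frac1m\bigl(K+K^{\circ3}+\dots+K^{\circ(2m-1)}\bigr),
\]
where $\circ$ denotes entrywise products and powers. Sums over $m$ run over these values unless stated otherwise. Algorithm~\ref{alg:split} balances the leading eigenvectors of each $P_m$ for as long as enough signs remain undecided. In exact arithmetic, it uses polynomially many standard linear-algebra operations, including eigendecompositions.

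\begin{algorithm}[t]
\caption{Spectral splitting rule}
\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE A nonempty set $Y\subseteq\cD$, the matrix $K$
\ENSURE Signs $z\in\{\pm1\}^Y$ with $|\one^\top z|\le1$
\STATE Use the levels $m=\frac12,1,2,4,\ldots\le n^4$, with $P_{1/2}=\one\one^\top$
\STATE Write $P_m|_{Y\times Y}=H_m+L_m$, the spectral parts with eigenvalues $>1$ and $\le1$, respectively
\STATE $N_m\gets\sum_{m'\le m}\rank H_{m'}$; \quad $z\gets0$
\WHILE{$F=\{x:|z_x|<1\}$ is nonempty}
\STATE Call level $m$ \emph{active} if $2N_m\le|F|$
\STATE $W\gets\sum_m m^{-1/2}L_m+\sum_{m\text{ inactive}}m^{-1/2}H_m$
\STATE $\widetilde W\gets W-2\operatorname{diag}(W)$
\STATE Choose $v\ne0$ supported on $F$, with $H_mv=0$ for active $m$, $v^\top\widetilde Wv\le0$, and $v^\top\widetilde Wz\le0$
\STATE Move $z$ along $v$ until another coordinate reaches $\pm1$
\ENDWHILE
\STATE Flip $\lfloor|\one^\top z|/2\rfloor$ of the majority signs
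\RETURN $z$ or $-z$, with equal probability
\end{algorithmic}
\end{algorithm}

\subsection{How much selection can help: a spectral characterization.}
\label{sec:theory}

Let $\phi(t)=t/(1+t)$. The \emph{spectral profile} of the pool is
\begin{equation}
G(s)=\sum_m m^{-1/2}\tr\phi\Bigl(\frac snP_m\Bigr),\qquad s\ge0 .
\end{equation}
Each trace is an effective dimension of $P_m$ at sample size $s$. The function $G$ is increasing and concave, $G(0)=0$, and $\frac12\le G(s)\le4s$ for $s\ge1$.

Our first result says that sufficiently fast growth of $G$ forces every subset to make an error.

\begin{theorem}[Lower bound for every subset]\label{th:lower}
Assume~\eqref{eq:factor}. For every $1\le k\le n$ and $q\in\{1,2,4,\dots\}$,
\[
\OPT_k\ge\frac{c\gamma^2M}{(qk)^2}
\left(G(qk)-\frac{64\sqrt q}{\gamma}\,G(k)\right).
\]
\end{theorem}

The proof compares two facts. A subset with small rank error has nearly the same profile as the pool, even after both are multiplied by $q$. However, taking $q$ copies of a set increases its profile by a factor of at most $32\sqrt q$.

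For the upper bounds, put $\overline G(k)=\sum_{j=1}^kG(j)/j$.

\begin{theorem}[Error of recursive halving]\label{th:upper}
For every pool and every $1\le k\le n$, spectral halving satisfies
\[
\E\,\MSE(\cS_k)\le CM^2\,\frac{\overline G(k)}{k^2}.
\]
If~\eqref{eq:factor} holds and $K_{xy}$, for $x\ne y$, is a nonincreasing function of the representation distance, then tree halving satisfies
\[
\E\,\MSE(\cS_k)\le\frac{CM^2\sqrt{\ln(ek)}}{\gamma}\,
\frac{\overline G(k)}{k^2}.
\]
\end{theorem}

The optimum can vanish at isolated sizes, for example when the pool consists of $k$ equally large groups of duplicates. We therefore compare error curves over all sizes up to $k$. Given an exponent $a$, define
\[
\OPT^*_k=1+\frac1M\max_{j\le k}j^a\,\OPT_j,\qquad
G^*_k=\max_{j\le k}j^{a-2}G(j),
\]
where $j$ runs over positive integers.

\begin{theorem}[Instance-wise characterization]\label{th:char}
Assume~\eqref{eq:factor}, and let $1<a<3/2$. For every $1\le k\le n$,
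\[
c_{a,\gamma}\,G^*_k\le\OPT^*_k\le CM\,G^*_k .
\]
In particular, suppose that $A\ge1$ and $\OPT_j\le AMj^{-a}$ for all $j\le k$. Then spectral halving satisfies
\[
\E\,\MSE(\cS_j)\le C_{a,\gamma}AM^2j^{-a}\qquad\text{for all }j\le k .
\]
Under the monotonicity assumption of Theorem~\ref{th:upper}, tree halving satisfies the same bound multiplied by $\sqrt{\ln(ej)}$.
\end{theorem}

\paragraph{Summary of the theory}
For fixed $M$ and $\gamma$, the profile decides which rates between $k^{-1}$ and $k^{-3/2}$ a pool admits, and with what leading constant, up to a bounded factor. In this sense, exhaustive search at every size improves on spectral halving by at most a constant. Neither algorithm needs to know $a$, $\gamma$, $M$, or $k$.

\section{Results for specific pools}
\label{sec:results}

We now evaluate the profile in two families and then examine the assumptions.

\subsection{Lipschitz kernels}

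The analysis in~\cite{GZ} uses the condition
\begin{equation}\label{eq:lip}
2(1-K_{xy})\le\Lambda\|x-y\|_2,
\end{equation}
stated here for noiseless scores, with each dataset identified with its representation. Our bounds give the best possible guarantee for mean ranks in this class. The exponent is of the classical Beck type.

\begin{proposition}\label{pr:lip}
Let $p\ge2$.
\begin{enumerate}
\item If $\cD\subset[0,1]^p$ satisfies~\eqref{eq:lip}, spectral halving has expected error at most $C_{p,\Lambda}M^2k^{-1-1/(2p)}$.
\item On the grid $\{1/N,\dots,1\}^p$ with $K_{xy}=e^{-\|x-y\|_2}$, we have $\OPT_k\ge c_pMk^{-1-1/(2p)}$ for $k\le c_pn$.
\item There are arbitrarily large pools in $[0,1]^p$ satisfying~\eqref{eq:lip} with $\Lambda=8$ on which Euclidean FAFI has error at least $cM^2$ for all $4\le k\le n/2$.
\end{enumerate}
\end{proposition}

\subsection{Binary meta-features}

Suppose that datasets are described by $p$ binary attributes, and let $K_{xy}$ be the fraction of attributes on which $x$ and $y$ agree. This is the cosine similarity of their one-hot encodings. Define
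\[
t(k)=\min\Bigl\{t\ge1:\binom pt\ge k\Bigr\}.
\]

\begin{theorem}[Exact order in growing dimension]\label{th:cube}
Let $p$ exceed an absolute constant, and let $t(k)\le p/200$.
\begin{enumerate}
\item Every pool $\cD\subseteq\{\pm1\}^p$ with $n\ge k$ has $\overline G(k)\le Ck/\sqrt{t(k)}$. Hence $\OPT_k\le CM^2/(k\sqrt{t(k)})$.
\item For $\cD=\{\pm1\}^p$, we have $\OPT_k\ge cM/(k\sqrt{t(k)})$.
\item For infinitely many $k$, there is such a pool with $n=2k$ and $t(k)\ge c\ln k$ on which the following holds. However the pool is paired, choosing one member of each pair by independent fair coins has expected error at least $cM^2/k$.
\end{enumerate}
\end{theorem}

Random selection on the cube has error of order $M^2/k$ in this range. For fixed $M$, the best possible gain over random selection is therefore of order $\sqrt{t(k)}$. It stays bounded when $k$ is polynomial in $p$, and has order $\sqrt{\log k}$ when $k$ is exponential in $p$.

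Parts (1) and (3) show that the logarithmic factor in Theorem~\ref{th:upper} is sharp for tree halving. No better choice of pairs can remove it.

\subsection{Role of the assumptions}

\begin{proposition}\label{pr:limits}
The inequality $c_{a,\gamma}G_k^*\le\OPT_k^*$ fails for every $3/2<a<2$, already with $M=2$ and $\gamma=1/2$. Without~\eqref{eq:factor}, no inequality $c_aG_k^*\le\OPT_k^*$ holds for any $1<a<3/2$.
\end{proposition}

Thus $3/2$ is the true threshold for this profile. We make no claim at the endpoint $a=3/2$.

\section{Conclusions and discussion}

Under a GP prior with a common factor, the accuracy of the best small benchmark can be read from the correlation matrix, in the sense of Theorem~\ref{th:char}. The resulting picture has three levels. Farthest-first selection can fail to approximate mean ranks at all. Repeated pairing comes within $\sqrt{\log k}$ of the optimal curve when correlation decreases with distance. Spectral halving removes this factor.

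The results have several limits. The upper and lower bounds differ by a factor of order $M$, which disappears for pairwise win rates. By Cauchy--Schwarz, the upper bounds also control the mean absolute rank error used in~\cite{GZ}, but our lower bounds concern squared error only. We do not cover adaptive selection or weighted estimators. Finally, the constants are large, so the theorems describe orders of magnitude and do not predict the best method at a budget such as $k=5$.

\appendix

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Notation and basic identities}

Put $Q=\sum_m m^{-1/2}P_m$ and $\|\xi\|_Q^2=\xi^\top Q\xi$. Since $\sum_m m^{-1/2}<3.5$, we have $\|\xi\|_Q\le2\|\xi\|_1$. Vectors indexed by a subset of $\cD$ are extended by zero. We use the Schur product theorem without further comment.

The matrix $P_m$ is the Gram matrix of the unit vectors
\[
\Phi_m(x)=m^{-1/2}\bigoplus_{i=0}^{m-1}u_x^{\otimes(2i+1)} .
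\]
For a nonnegative weight vector $w$, define
\begin{gather*}
T_m(w)=\sum_xw_x\Phi_m(x)\Phi_m(x)^\top,\\
d_m(w)=\tr\phi(T_m(w)),\qquad
\cG(w)=\sum_m m^{-1/2}d_m(w).
\end{gather*}
The nonzero eigenvalues of $T_m(w)$ are those of the weighted Gram matrix, so $G(s)=\cG(\frac sn\one)$.

On positive semidefinite matrices, $T\mapsto\tr\phi(T)$ is increasing and concave, with gradient $(I+T)^{-2}$. Hence $d_m$ and $\cG$ are increasing and concave. Moreover,
\[
\phi(\|w\|_1)\le d_m(w)\le\min\{\|w\|_1,\rank P_m\}.
\]

Given tensors $f_0,\dots,f_{m-1}$, not necessarily symmetric, write
\[
f(y)=\sum_{i<m}\langle f_i,u_y^{\otimes(2i+1)}\rangle,\qquad
\|f\|_m^2=m\sum_{i<m}\|f_i\|^2 .
\]
We have $d_m(w)=\sum_xw_x\Phi_m(x)^\top(I+T_m(w))^{-1}\Phi_m(x)$. By Cauchy--Schwarz, this becomes
\begin{equation}\label{eq:var}
d_m(w)=\sum_x\max_{\|f\|_m>0}
\frac{w_xf(x)^2}{\sum_yw_yf(y)^2+\|f\|_m^2}.
\end{equation}
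For $m\ge2$, take $f_i=\frac2m u_x^{\otimes(2i+1)}$ when $m/2\le i<m$, and $f_i=0$ otherwise. Then $f(x)=1$, $\|f\|_m^2=2$, and $|f(y)|\le|K_{xy}|^m$. Therefore
\begin{equation}\label{eq:bump}
d_m\Bigl(\frac sn\one\Bigr)\ge
\frac1n\sum_x\frac{s}{2+\frac sn\sum_yK_{xy}^{2m}} .
\end{equation}

Finally, let $D(x,y)=\|u_x-u_y\|\le2$. The inequality $1-r^{2i+1}\le(2i+1)(1-r)$ on $[-1,1]$ gives
\begin{equation}\label{eq:feature}
\|\Phi_m(x)-\Phi_m(y)\|^2\le\min\{4,\,2mD(x,y)^2\}.
\end{equation}
Summing with weights $m^{-1/2}$, and splitting at $m=D(x,y)^{-2}$, we obtain
\begin{equation}\label{eq:pair}
\|\one_{\{x\}}-\one_{\{y\}}\|_Q^2\le C\,D(x,y).
\end{equation}

\subsection{Preliminary lemmas}

Theorem~\ref{th:lower} combines (i) a formula for the rank error, (ii) stability of the profile, and (iii) the duplication inequality. Theorem~\ref{th:upper} combines the cost of one split with a martingale argument.

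\begin{lemma}[Rank covariance, after~\cite{Moran}]\label{lem:rank}
Let $|\cS|=k$ and $\xi=\one_{\cS}-\frac kn\one$. Then $k^2\MSE(\cS)=\xi^\top\Sigma\xi$, where, entrywise,
\[
\Sigma=\frac{M-1}{2\pi}\bigl(\arcsin K+(M-2)\arcsin(K/2)\bigr).
\]
Moreover, $cMQ\preceq\Sigma\preceq CM^2Q$ and $\Sigma\succeq cM^2K$.
\end{lemma}

\begin{proof}
Let $Z_i(x)$ be the score of model $i$. Almost surely,
\[
r_x(1)=\frac{M+1}2+\frac12\sum_{i\ne1}\operatorname{sign}(Z_i(x)-Z_1(x)).
\]
The signs of two centered Gaussians with correlation $r$ have covariance $\frac2\pi\arcsin r$. The correlation of $Z_i(x)-Z_1(x)$ with $Z_j(y)-Z_1(y)$ is $K_{xy}$ if $i=j$, and $K_{xy}/2$ otherwise. This proves the formula.

The coefficient of $K^{\circ(2i+1)}$ in $\arcsin K$ is $\binom{2i}i4^{-i}/(2i+1)$. Its coefficient in $Q$ is $\sum_{m>i}m^{-3/2}$. Both have order $(i+1)^{-3/2}$. Also, $K/2\preceq\arcsin(K/2)\preceq\arcsin K$. The matrix inequalities follow.
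\end{proof}

Under~\eqref{eq:factor}, put $h_x=\langle u_x,e\rangle/\gamma$. Then
\[
1\le h_x\le1/\gamma,\qquad hh^\top\preceq\gamma^{-2}K .
\]
We write $hw$ for the coordinatewise product.

\begin{lemma}[Stability]\label{lem:stable}
Assume~\eqref{eq:factor}. If $w,w'\ge0$ both have total mass at least one, then
\[
\Bigl|\sqrt{\cG(hw')}-\sqrt{\cG(hw)}\Bigr|
\le\frac C\gamma\|w'-w\|_Q .
\]
\end{lemma}

\begin{proof}
Fix $m$. Put $\xi=w'-w$, $T=T_m(hw)$, $E=T_m(hw')-T$, and $d=d_m(hw)\ge1/2$. Let $J=I-(I+T)^{-2}$. Since
\[
0\le1-(1+t)^{-2}\le\min\{1,2\phi(t)\}\qquad(t\ge0),
\]
the Frobenius norm of $J$ satisfies $\|J\|_F^2\le2d$. By concavity,
\begin{align*}
d_m(hw')&\le d+\tr E-\tr(JE)\\
&\le d+\sqrt{2d}\,\bigl(|\tr E|+\|E\|_F\bigr).
\end{align*}
Hence $\sqrt{d_m(hw')}\le\sqrt d+|\tr E|+\|E\|_F$.

Now $(\tr E)^2=(h^\top\xi)^2\le\gamma^{-2}\xi^\top K\xi$, and
\[
\|E\|_F^2=\xi^\top(hh^\top\circ P_m\circ P_m)\xi
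\le\gamma^{-2}\xi^\top(K\circ P_m\circ P_m)\xi .
\]
In the expansion
\[
K\circ P_m\circ P_m=m^{-2}\sum_{i,j<m}K^{\circ(2(i+j+1)+1)},
\]
each value of $i+j+1$ is less than $2m$ and occurs at most $m$ times. Thus this matrix is at most $2P_{2m}$ in the semidefinite order.

Apply Minkowski's inequality with weights $m^{-1/2}$, and recall that $K=P_1$. This gives one direction of the claim. Exchanging $w$ and $w'$ gives the other.
\end{proof}

\begin{lemma}[Duplication]\label{lem:dup}
Suppose that every entry of $w$ is either zero or at least one. For $q\in\{1,2,4,\dots\}$,
\[
d_m(qw)\le16\,d_{4qm}(w),\qquad
\cG(qw)\le32\sqrt q\,\cG(w).
\]
\end{lemma}

\begin{proof}
Fix $x$ with $w_x\ge1$ and a test function $f$ in~\eqref{eq:var}. Put $L=qm$ and
\[
g(y)=f(y)\cdot\frac1L\sum_{j=L}^{2L-1}K_{xy}^{2j}.
\]
Then $g(x)=f(x)$ and $|g|\le|f|$. We construct a tensor representation of $g$ with
\begin{equation}\label{eq:gnorm}
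\|g\|_{4L}^2\le4f(x)^2+\frac{16}q\|f\|_m^2 .
\end{equation}

Write $u=u_x$ and decompose $f_i=\alpha_iu^{\otimes(2i+1)}+f_i^\perp$ orthogonally. Then
\[
\sum_i\alpha_i=f(x),\qquad
\sum_i|\alpha_i|\le\sum_i\|f_i\|\le\|f\|_m .
\]
For $\ell\ge L$, a tensor of order $2\ell+1$ has room for $q$ disjoint blocks of $2i+1$ positions. Place $f_i^\perp$ in one block and $u$ in every other position. The resulting $q$ tensors are orthogonal to each other and to $u^{\otimes(2\ell+1)}$. Their average $\tau_{i\ell}$ therefore has norm at most $\|f_i\|/\sqrt q$. It also satisfies
\[
\langle\tau_{i\ell},u_y^{\otimes(2\ell+1)}\rangle
=\langle f_i^\perp,u_y^{\otimes(2i+1)}\rangle K_{xy}^{2(\ell-i)} .
\]
Let $I_\ell=\{0\le i<m:L\le\ell-i<2L\}$. Then $g$ is represented by the tensors
\[
g_\ell=\frac1L\sum_{i\in I_\ell}
\bigl(\alpha_iu^{\otimes(2\ell+1)}+\tau_{i\ell}\bigr),\qquad 0\le\ell<4L .
\]
The set $I_\ell$ is nonempty for at most $2L$ values of $\ell$. It contains all $m$ indices for at most $L$ values, and is a nonempty proper subset for at most $2m$ values. By orthogonality,
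\[
\sum_\ell\|g_\ell\|^2\le\frac1{L^2}
\Bigl(Lf(x)^2+2m\|f\|_m^2+\frac{2L}q\|f\|_m^2\Bigr).
\]
Multiplying by $4L$ proves~\eqref{eq:gnorm}.

Since $w_x\ge1$, we have $f(x)^2\le\sum_yw_yf(y)^2$. Consequently,
\[
\sum_yw_yg(y)^2+\|g\|_{4L}^2
\le\frac{16}q\Bigl(\sum_yqw_yf(y)^2+\|f\|_m^2\Bigr).
\]
Comparing the terms indexed by $x$ in~\eqref{eq:var} proves the first inequality. The second follows from $m^{-1/2}=2\sqrt q\,(4qm)^{-1/2}$.
\end{proof}

\begin{lemma}[Cost of a spectral split]\label{lem:split}
Algorithm~\ref{alg:split} is well defined, and its output satisfies $\|z\|_Q^2\le C\cG(\one_Y)$.
\end{lemma}

\begin{proof}
In this proof, sums over $m$ use the levels of the algorithm. The active levels form an initial segment, so they impose at most $|F|/2$ linear constraints on $v$.

The matrix $W$ is positive semidefinite. Restrict it to $F$, discard its zero rows and columns, and rescale its diagonal to one. The result has trace at most $|F|$, so fewer than $|F|/2$ of its eigenvalues exceed $2$. By Sylvester's law of inertia, $\widetilde W|_{F\times F}$ has fewer than $|F|/2$ positive eigenvalues. The constraint subspace therefore contains $v\ne0$ with $v^\top\widetilde Wv\le0$. One of $v$ and $-v$ also satisfies the last condition. Each iteration fixes a coordinate, so the loop terminates.

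Consider the potential
\[
\Psi=z^\top Wz+2\sum_xW_{xx}(1-z_x^2)
=z^\top\widetilde Wz+2\tr W .
\]
A move along $v$ does not increase $\Psi$. Regard all levels as active before the first iteration, when $\Psi=2\sum_m m^{-1/2}\tr L_m$.

Each level becomes inactive at most once. At that moment $H_mz=0$ and $|F|<2N_m$. The diagonal of $H_m$ is at most one, so $\Psi$ increases by at most $4m^{-1/2}N_m$. Levels that remain active have $H_mz=0$ at the end. Thus, when the loop terminates,
\begin{align*}
\sum_m m^{-1/2}z^\top P_mz=\Psi
&\le\sum_m m^{-1/2}(2\tr L_m+4N_m)\\
&\le14\sum_m m^{-1/2}(\tr L_m+\rank H_m).
\end{align*}
The last step sums a geometric series.

Since $\min\{t,1\}\le2\phi(t)$, the last bracket is at most $2d_m(\one_Y)$ for $m\ge1$. For $m=1/2$, it equals one. The omitted levels $m>n^4$ contribute at most $4$ to $\|z\|_Q^2$, because $z^\top P_mz\le n^2$. As $\cG(\one_Y)\ge1/2$, we obtain
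\[
\|z\|_Q^2+(\one^\top z)^2\le C\cG(\one_Y).
\]
The final flips change $\|z\|_Q$ by at most $2|\one^\top z|$.
\end{proof}

\begin{lemma}[Cost of a tree split]\label{lem:tree}
Make the assumptions of the second part of Theorem~\ref{th:upper}. Let $Y$ be a random set containing each dataset with probability $s/n$, where $s\ge1$. The tree split of $Y$ satisfies
\[
\E\|z\|_Q^2\le C\gamma^{-1}\sqrt{\ln(es)}\,G(s).
\]
\end{lemma}

\begin{proof}
By monotonicity, the tree is also a minimum spanning tree for $D$. Denote its length by $\mathrm{MST}(Y)$. The distances between consecutive vertices in preorder sum to at most $2\,\mathrm{MST}(Y)$. Independence of the coins and~\eqref{eq:pair} give
\[
\E\|z\|_Q^2\le C+C\,\E\,\mathrm{MST}(Y).
\]

Let $\mu_x(r)$ be the fraction of datasets $y$ with $D(x,y)\le r$, and define the nonincreasing function
\[
V(r)=\frac1n\sum_x\min\{s,1/\mu_x(r)\}.
\]
Draw $N=\lceil s\rceil$ independent uniform datasets, independently of $Y$. Connect each draw after the first to its nearest predecessor, and each point of $Y$ to its nearest draw. This connected graph has expected length at most
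\[
\int_0^2\frac1n\sum_x
\Bigl(\sum_{j=1}^{N-1}(1-\mu_x(r))^j+s(1-\mu_x(r))^N\Bigr)\,dr .
\]
Each of the two terms in the bracket is at most $\min\{N,1/\mu_x(r)\}$. Doubling a spanning tree of this graph and shortcutting to $Y$ gives $\E\,\mathrm{MST}(Y)\le8\int_0^2V(r)\,dr$.

By~\eqref{eq:factor}, $\|u_x+u_y\|\ge2\gamma$. Hence
\[
K_{xy}^2=1-\tfrac14D(x,y)^2\|u_x+u_y\|^2\le e^{-\gamma^2D(x,y)^2}.
\]
Put $r_m=\gamma^{-1}\sqrt{8\ln(es)/m}$. If $D(x,y)>r_m$, then $K_{xy}^{2m}\le1/s$. For $m\ge2$, inequality~\eqref{eq:bump} now yields
\[
d_m\Bigl(\frac sn\one\Bigr)\ge\frac1n\sum_x\frac s{3+s\mu_x(r_m)}
\ge\frac{V(r_m)}4 .
\]
Since $r_2\ge2$,
\[
\int_0^2V(r)\,dr\le\sum_{m\ge2}r_mV(r_{2m})
\le C\gamma^{-1}\sqrt{\ln(es)}\,G(s).
\]
The additive constant is absorbed because $G(s)\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Fix $\cS$ of size $k$. Put $v=\frac kn\one$ and $\varepsilon=C\gamma^{-1}\|\one_{\cS}-v\|_Q$, with the constant of Lemma~\ref{lem:stable}. The nonzero entries of $h\one_{\cS}$ are at least one. Applying stability, duplication, and stability again, we obtain
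\begin{align*}
\sqrt{G(qk)}\le\sqrt{\cG(qhv)}
&\le\sqrt{\cG(qh\one_{\cS})}+q\varepsilon\\
&\le\sqrt{32\sqrt q\,\cG(h\one_{\cS})}+q\varepsilon\\
&\le\sqrt{32\sqrt q\,\cG(hv)}+7q\varepsilon .
\end{align*}
Monotonicity and concavity give $\cG(hv)\le G(k/\gamma)\le G(k)/\gamma$. Square the inequality and apply Lemma~\ref{lem:rank} to get
\begin{equation}\label{eq:recursion}
G(qk)\le\frac{64\sqrt q}\gamma G(k)
+\frac{C(qk)^2}{\gamma^2M}\MSE(\cS).
\end{equation}
Minimizing over $\cS$ proves the theorem.

\subsection{Proof of Theorem~\ref{th:upper}}

The case $k=n$ is trivial, so assume $k<n$. Both rules give $|\one^\top z|\le1$, and $\E z=0$ conditionally on all earlier splits.

Extend the recursion to depth $b=\lceil\log_2n\rceil$. To do so, send singletons to a child by a fair coin, and split empty sets into empty sets. This agrees with both splitting rules and does not change the ordering. Every leaf contains at most one dataset. A fixed node at depth $i$ contains each dataset with probability $s_i/n$, where $s_i=n2^{-i}$. For $i<b$, we have $s_i>1$.

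Put $\theta=2^{-b}\lfloor2^bk/n\rfloor$, so that $|k-\theta n|\le1$. Let $X$ be the union of the first $2^b\theta$ leaves. Associate the nodes with half-open dyadic subintervals of $[0,1)$. Let $z_i$ be the split at the depth-$i$ node whose interval contains $\theta$, and let $\theta_i$ be the fractional part of $2^i\theta$. Then
\begin{equation}\label{eq:haar}
\zeta:=\one_X-\theta\one=\sum_{i<b}\min\{\theta_i,1-\theta_i\}\,z_i .
\end{equation}
To see this, weight each depth-$i$ node by the fraction of its interval that lies to the left of $\theta$. The weighted sum of the node indicators is $\theta\one$ at depth zero and $\one_X$ at depth $b$. Its increments are the terms in~\eqref{eq:haar}.

These terms are martingale differences, with coefficients at most $\min\{1,k/s_i\}$. Both $X$ and $\cS_k$ are prefixes of the ordering, so
\[
\Bigl\|\one_{\cS_k}-\frac kn\one-\zeta\Bigr\|_1\le|\one^\top\zeta|+2 .
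\]
Martingale orthogonality for the forms $Q$ and $\one\one^\top$ therefore gives
\[
\E\Bigl\|\one_{\cS_k}-\frac kn\one\Bigr\|_Q^2
\le C+C\sum_{i<b}\min\Bigl\{1,\frac k{s_i}\Bigr\}^2
\bigl(1+\E\|z_i\|_Q^2\bigr).
\]

For spectral halving, Lemma~\ref{lem:split} and Jensen's inequality give $1+\E\|z_i\|_Q^2\le CG(s_i)$. Recall that $G(s)/s$ is nonincreasing. The terms with $s_i>k$ thus contribute at most
\[
C\sum_{s_i>k}\frac k{s_i}G(k)\le CG(k)\le C\overline G(k).
\]
For $s\ge1$, the interval $(s/2,s]$ contains at least $s/3$ integers. Hence $G(s)\le3\sum_{s/2<j\le s}G(j)/j$. These intervals are disjoint for distinct $s_i$, so the terms with $s_i\le k$ also contribute at most $C\overline G(k)$. Lemma~\ref{lem:rank} gives the first bound.

For tree halving, use Lemma~\ref{lem:tree} instead. When $s_i\le k$, bound $\ln(es_i)$ by $\ln(ek)$. When $s_i>k$, bound it by $(s_i/k)\ln(ek)$. The geometric series above then has terms $(k/s_i)^{1/2}$, and its sum is still bounded.

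\subsection{Proof of Theorem~\ref{th:char}}

Put $\beta=2-a\in(1/2,1)$. Since $G(j)\le G_k^*j^\beta$ for $j\le k$,
\begin{equation}\label{eq:gbar}
\overline G(j)\le2G_k^*j^\beta\qquad(j\le k).
\end{equation}
Theorem~\ref{th:upper} and $G_k^*\ge1/2$ give $\OPT_k^*\le CMG_k^*$.

For the converse, let $q$ be the least power of two with $q^{\beta-1/2}\ge256/\gamma$. Choose $i\le k$ with $G(i)=G_k^*i^\beta$. If $i\le q$, then $G_k^*\le4q\le4q\,\OPT_k^*$.

Otherwise, put $j=\lceil i/q\rceil$. Then $j\le k$ and $j^\beta\le2q^{-\beta}i^\beta$. Applying~\eqref{eq:recursion} at size $j$ gives
\[
G_k^*\le\frac{G(qj)}{i^\beta}
\le\frac{128\,q^{1/2-\beta}}\gamma G_k^*
+\frac{Cq^2}{\gamma^2}\OPT_k^* .
\]
The first term is at most $G_k^*/2$, so $G_k^*\le C_{a,\gamma}\OPT_k^*$.

Under the final hypothesis of the theorem, $\OPT_k^*\le2A$. The bounds for the two algorithms follow from~\eqref{eq:gbar} and Theorem~\ref{th:upper}.

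\section{Proofs for Section~\ref{sec:results}}

In this appendix, $d_m(s)$ abbreviates $d_m(\frac sn\one)$.

\subsection{Proof of Proposition~\ref{pr:lip}}

(1) Divide the cube into $N^p$ equal cells and choose one dataset in each occupied cell. Let $\Pi$ project onto the span of their feature vectors. For $T=T_m(\frac sn\one)$, we have $\phi(T)\preceq I$ and $\phi(T)\preceq T$. By~\eqref{eq:feature} and~\eqref{eq:lip},
\[
d_m(s)\le\rank\Pi+\tr((I-\Pi)T)\le N^p+\frac{2sm\Lambda\sqrt p}N .
\]
For $s\ge1$, take $N=\lceil(sm)^{1/(p+1)}\rceil$ to get $d_m(s)\le C_{p,\Lambda}(sm)^{p/(p+1)}$. Use this for $m\le s^{1/p}$, and use $d_m(s)\le s$ otherwise. Since $p/(p+1)>1/2$, both sums are geometric and
\[
G(s)\le C_{p,\Lambda}s^{1-1/(2p)} .
\]
Now apply Theorem~\ref{th:upper}.

(2) Here $\Lambda=2$ and $\gamma=e^{-\sqrt p}$ are admissible. For $1\le s\le n=N^p$, choose a power of two $m\in[2s^{1/p},4s^{1/p})$. Since $m\le4N$,
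\[
\frac1n\sum_yK_{xy}^{2m}
\le N^{-p}\sum_{v\in\mathbb Z^p}e^{-2m\|v\|_2/N}
\le C_pm^{-p}\le\frac{C_p}s .
\]
By~\eqref{eq:bump}, $d_m(s)\ge c_ps$, and so $G(s)\ge c_ps^{1-1/(2p)}$. This matches the bound in (1), and the exponent exceeds $1/2$. For a sufficiently large power of two $q=q_p$, we therefore have $G(qk)\ge128\sqrt q\,G(k)/\gamma$ whenever $qk\le n$. Apply Theorem~\ref{th:lower}.

(3) On the line, use $K_{xy}=e^{-|x-y|}$. Take the points $1/N,\dots,1$, together with $N$ distinct points of $[3,3+1/(2N)]$, one of which is $3$. Rescaling by $1/4$ places this pool on an edge of the cube, with $\Lambda=8$.

Once a point of the second group is selected, every unselected point of the first group is farther from the selection than any point of the second. Thus, from any starting point, FAFI takes at most one point of the second group in its first $N$ steps.

For $4\le k\le N$, the mean of $K_{3,y}$ over the selected points is at most $1/4+e^{-2}<0.39$. Its mean over the pool is at least $e^{-1/8}/2>0.44$. With $\xi$ as in Lemma~\ref{lem:rank},
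\[
\xi^\top K\xi\ge\Bigl(\sum_y\xi_yK_{3,y}\Bigr)^2\ge(0.05k)^2 .
\]
The claim follows from $\Sigma\succeq cM^2K$.

\subsection{Proof of Theorem~\ref{th:cube}}

The normalized all-ones vector in the one-hot encoding shows that $\gamma=1/\sqrt2$ is admissible. We also use $\binom pi\ge2\binom p{i-1}$ for $1\le i\le p/100$.

(1) Put $t=t(k)$. The columns of $P_m$ are polynomials of degree less than $2m$ on the cube. If $m\le t/4$, then $\binom p{t-1}<k$ and
\[
\rank P_m\le\sum_{i<2m}\binom pi\le2k2^{-t/2}.
\]
Using $d_m(j)\le j$ at the remaining levels, we obtain
\[
G(j)\le C\min\{j,k2^{-t/2}\}+Cj/\sqrt t .
\]
Bound the minimum by $\sqrt{jk}\,2^{-t/4}$, divide by $j$, and sum over $j\le k$. This gives $G(k)\le\overline G(k)\le Ck/\sqrt t$. Theorem~\ref{th:upper} bounds $\OPT_k$.

(2) Let $s\ge1$ satisfy $t=t(s)\le p/100$, and choose a power of two $m\in[8t,16t)$. We have
\[
K_{xy}=\frac1p\sum_{i=1}^p\frac{1+x_iy_i}2 .
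\]
The characters $\prod_{i\in I}x_i$ therefore diagonalize $P_m/n$. The eigenvalue $\pi(I)$ is the probability that the following walk ends at $I$. Start from the empty set and choose $\ell$ uniformly from $\{1,3,\dots,2m-1\}$. At each of $\ell$ steps, choose a uniform coordinate and toggle it with probability $1/2$.

Always $\ell\le p/2$, and $\ell\ge m\ge8t$ with probability $1/2$. Given $\ell$, we have $|I|\le\ell$ and
\[
\E|I|=\frac p2\bigl(1-(1-1/p)^\ell\bigr)\ge\frac{3\ell}8 .
\]
Hence $|I|\ge\ell/8$ with conditional probability at least $1/4$. The sets with $t\le|I|\le p/2$ thus carry total mass at least $1/8$. By symmetry, each of them has $\pi(I)\le1/\binom p{|I|}\le1/s$. Since $\phi(r)\ge r/2$ on $[0,1]$,
\[
d_m(s)\ge\frac s{16},\qquad G(s)\ge\frac s{64\sqrt{t(s)}} .
\]

Let $q$ be a power of two with $\log_2q\le p/200$. Then $t(qk)\le t(k)+\log_2q\le p/100$, and so
\[
G(qk)\ge\frac{qk}{64\sqrt{t(k)(1+\log_2q)}} .
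\]
By (1), this is at least $128\sqrt q\,G(k)/\gamma$ when $q$ is a sufficiently large absolute constant. Such a $q$ is admissible for large $p$, and Theorem~\ref{th:lower} gives the claim.

(3) Let $p$ be a large multiple of $200$, and put $k=\binom p{p/200}$. Then $k\le2^{0.046p}$ and $t(k)=p/200\ge c\ln k$.

A Hamming ball of radius $p/4$ has at most $2^{0.82p}$ points. Greedy packing therefore gives $2k$ points with pairwise Hamming distances at least $p/4$. Use them as the pool, so that $K_{xy}\le3/4$ for $x\ne y$.

For any pairing, the vector $\xi$ of Lemma~\ref{lem:rank} is a sum of $k$ independent symmetric terms $\pm\frac12(\one_{\{x\}}-\one_{\{y\}})$. Thus $\E\,\xi^\top K\xi\ge k/8$, and the expected error is at least $cM^2/k$. Since $n=2k$, the set $\cS_k$ of tree halving has exactly this form.

\subsection{Proof of Proposition~\ref{pr:limits}}

Let $M=2$. Take $N$ groups of $b\ge2$ datasets, with correlation $1$ within a group and $1-1/b$ between groups. Condition~\eqref{eq:factor} holds with $\gamma=1/2$. The matrix $K$ has $N$ eigenvalues that are at least one, so $G(n)\ge N/2$.

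Spread a subset of size $j$ as evenly as possible over the groups. The deviations of the group counts from $j/N$ sum to zero, and their squares sum to at most $\min\{j,N\}$. By~\eqref{eq:pair} and Lemma~\ref{lem:rank},
\[
j^2\OPT_j\le Cb^{-1/2}\min\{j,N\}.
\]
For $3/2<a<2$, it follows that
\[
\OPT_n^*\le1+Cb^{-1/2}N^{a-1},\qquad
G_n^*\ge\tfrac12b^{a-2}N^{a-1}.
\]
Letting first $N$ and then $b$ tend to infinity makes $G_n^*/\OPT_n^*$ unbounded.

For the second claim, let the vectors $u_x$ be $N$ orthonormal vectors and their negatives. Opposite vectors cancel in every odd tensor power. A subset made of opposite pairs and at most one further point therefore has error at most $C/j^2$, so $\OPT_n^*\le C$. On the other hand, $K$ has $N$ eigenvalues equal to $2$. Hence $G(n)\ge n/3$ and $G_n^*\ge n^{a-1}/3$, which is unbounded.

\end{document}
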